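# DECIDING INTERVAL SEMIDEFINITE PROGRAMS OF FIXED CORANK IN POLYNOMIALLY MANY ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interval semidefinite program

$$(IVP)\qquad \text{maximize } \operatorname{trace} CX \quad\text{subject to}\quad L\preceq A(X)\preceq U,$$

with $L,U$ of order $m$, has an explicit solution when $A$ is onto (Wolkowicz, 1993). We treat operators whose range has a fixed codimension $k$. For arbitrary real data, $m^{\mathrm{poly}(k)}(\log\log(1/\varepsilon))^{2k}$ explicit solutions suffice either to prove infeasibility or to bring the scaled residual and objective loss below $\varepsilon$. No constraint qualification, nondegeneracy assumption or condition number enters. For fixed $k$ and integer data of bit length $\tau$, we decide feasibility, and compare the optimal value with a given number, *exactly*. The number of unit-cost arithmetic operations is polynomial in the dimensions and in $\log\tau$, although the optimal value can have exponential algebraic degree. Both results follow from a general theorem on minimizing, in fixed dimension, convex functions whose excess over the minimum is a sum of nonnegative semialgebraic terms of low degree.

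**Key words:** Semidefinite programming, Loewner intervals, exact algorithms, arithmetic complexity, semialgebraic functions.

**AMS Subject Classification:** Primary 90C22, Secondary 90C60, 68Q25, 14P10.

## 1 INTRODUCTION

This paper concerns the semidefinite program with two-sided constraints

$$\textbf{(IVP)}\qquad\begin{array}{ll}\text{maximize}&\langle C,X\rangle\\ \text{subject to}&L\preceq A(X)\preceq U.\end{array}$$

Here $A$ is a linear operator from the symmetric matrices of order $n$ to those of order $m$, $\preceq$ is the Loewner order, and $\langle C,X\rangle=\operatorname{trace}CX$. We write $[L,U]$ for the order interval, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the trace norm. The *corank* of $A$ is the codimension of its range. A program of corank $k$ reduces by linear algebra to

$$\textbf{(IVP}_k\textbf{)}\qquad\begin{array}{ll}\text{maximize}&\langle C,Y\rangle\\ \text{subject to}&L\preceq Y\preceq U,\quad \langle A_j,Y\rangle=b_j,\ \ j=1,\dots,k.\end{array}$$

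Wolkowicz [19] solved the case $k=0$ in closed form, extending a formula of Ben-Israel and Charnes [4] for linear programs. He suggested that the finite algorithm which Robers and Ben-Israel [17] built on that formula might also have a semidefinite counterpart. Behind this lies the question of which semidefinite programs can be settled both exactly and efficiently. A linear program over a box with a fixed number of side constraints can be solved in linear time [11]. We prove the following for the Loewner order.

1. Let the data of (IVP$_k$) be real, and scaled so that the objective and each side constraint vary by at most $2$ on $[L,U]$. Then $m^{\mathrm{poly}(k)}(\log\log(1/\varepsilon))^{2k}$ uses of Wolkowicz's formula either prove infeasibility or give a point of $[L,U]$ with residual and objective loss at most $\varepsilon$.
2. Let the data be integers of bit length $\tau$. Then $m^{\mathrm{poly}(k)}(\log(\tau+p))^{2k+1}$ arithmetic operations and comparisons decide feasibility exactly. If the program is feasible, they also compare its optimal value exactly with a given rational of bit length $\tau$, and give a matrix within $2^{-p}$ of a true optimal solution.

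Arithmetic is counted at unit cost, and the bounds are polynomial only when $k$ is fixed.

The exact algorithms of Porkolab and Khachiyan [15], and later ones such as [9], are polynomial when the number of variables or the order of the matrices is fixed. In (IVP$_k$) both grow with $m$, and these bounds become exponential. Methods that compute a defining polynomial of the optimum are limited by its algebraic degree [13], which can be $2^{m/2}$ already for $k=0$.

Numerical methods meet a different obstacle. The known bounds separating the optimal value from a given number are doubly exponentially small. An iteration count proportional to $\log(1/\varepsilon)$, as for the ellipsoid and interior point methods, therefore gives only an exponential exact algorithm. Quadratic convergence is available under nondegeneracy and strict complementarity, in a neighbourhood that depends on the data [1]. Without strict complementarity, a small residual need not mean a small error [14].

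Bounds in terms of $\log\log(1/\varepsilon)$ are known for the trust region problem [20], and for general real algebraic formulae at a cost exponential in the number of variables [16]. The closest precedent for our second result is Tiwari's theorem [18] that sums of square roots can be compared in polynomially many arithmetic operations. That problem is an instance of corank $0$, where no search is needed.

We minimize the dual function, a trace norm depending on $k$ variables. Although it has exponential degree, its excess over the minimum is a sum of *nonnegative* functions of polynomial degree. We show that this forces its marginals to follow power laws, with exponentially small relative error, away from polynomially many scales. A line search exploits this without knowing where those scales are.

Monomial behaviour of a single algebraic function is a classical consequence of the Newton polygon; see [5] for a far-reaching quantitative theory. The point here is to obtain it, with polynomial bounds, after summation and partial minimization. The line search combines Schröder's formula for roots of unknown multiplicity with an intersection of secants. Mixing smooth and polyhedral steps goes back to [10], and nested search over a fixed number of multipliers is used in [11].

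Theorem 2.1 is the general result on convex functions. The two results above are Theorems 2.2 and 2.3. Section 3 gives examples and limitations.

## 2 THEORETICAL RESULTS

Let $A_1,\dots,A_k$ be a basis of the null space of the adjoint $A^*$. If $C$ is not orthogonal to the null space of $A$, then (IVP) is unbounded whenever it is feasible. Otherwise $C=A^*(\bar C)$ for some $\bar C$, and $Y=A(X)$ turns (IVP) into (IVP$_k$) with objective $\bar C$ and $b=0$. A generalized inverse recovers $X$, as in [19]. This takes polynomially many operations and increases bit lengths polynomially. So we work with (IVP$_k$).

Throughout, $m\ge2$, $k\ge1$, $0<\varepsilon\le1/16$, logarithms are natural, and $\mathcal Q=[-1,1]^k$. The symbol $\mathrm{poly}$ denotes a polynomial with absolute coefficients. We write $\operatorname{osc}_J$ for supremum minus infimum on $J$. The *height* of a fraction $p/q$ in lowest terms is $\max(|p|,|q|)$.

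A semialgebraic set has *complexity* at most $D$ if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. The size of the coefficients plays no role. The complexity of a function is that of its graph. A set with empty interior lies in the zero set of the product of the nonzero polynomials describing it. We use two published results.

**(QE)** [3, Theorem 14.16]. Consider a prenex formula with a bounded number of quantifier blocks and $v$ variables in all, built from $s\ge2$ polynomials of degree at most $d$, where $d\ge2$. The set it defines has complexity at most $(sd)^{\mathrm{poly}(v)}$. If the coefficients are integers of bit length $\tau$, the new polynomials can be taken with integer coefficients of bit length $\tau d^{\mathrm{poly}(v)}$.

**(R)** The Remez inequality of Brudnyi and Ganzburg [6]. If $a\ne0$ is a polynomial of degree at most $d$ and $\theta>0$, then

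$$\operatorname{vol}\{z\in\mathcal Q:\ |a(z)|\le\theta\max_{\mathcal Q}|a|\}\le4k\,2^k\theta^{1/d}.$$

**Definition 2.1** *Let $N,D\ge2$. A continuous convex function $f$ on $\mathcal Q$ has* type $(N,D)$ *if the following holds for every box $\Omega\subset\mathcal Q$, some of whose sides may be single points. On $\Omega$, the function $f-\min_\Omega f$ is a sum of $N$ nonnegative semialgebraic functions of complexity at most $D$.*

The terms need not be convex or continuous, and they will never be computed.

**Lemma 2.1** *(a) Let $M(y)$ be a symmetric matrix of order $m$ depending affinely on $y$. Then $f(y)=\|M(y)\|_1+b^ty$ has type $(m+1,m^{\mathrm{poly}(k)})$.*

*(b) A sum of $N$ continuous convex functions on $\mathcal Q$, each of complexity at most $D$, has type $(N,D+2k)$.*

**Proof.** (a) Let $f^*=\min_\Omega f$. Since $\|M\|_1=\max_{\|Z\|\le1}\langle Z,M\rangle$, the minimax theorem gives a symmetric $Z$ with $\|Z\|\le1$ such that

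$$\varphi_0(y)=\langle Z,M(y)\rangle+b^ty-f^*\ge0\quad\text{on }\Omega.$$

Let $\lambda_i$ be the $i$th largest eigenvalue of $M(y)$, with multiplicity $\nu_i$ and spectral projection $\Pi_i$. Put

$$\varphi_i(y)=|\lambda_i|-\lambda_i\langle Z,\Pi_i\rangle/\nu_i,\qquad i=1,\dots,m.$$

Then $\varphi_i\ge0$ and $f-f^*=\sum_{i=0}^m\varphi_i$.

To bound the complexity, let $\chi=\det(\lambda I-M(y))$ and $\psi=\langle Z,\operatorname{adj}(\lambda I-M(y))\rangle$, and take derivatives in $\lambda$. The residue of $\psi/\chi$ at $\lambda_i$ is $\langle Z,\Pi_i\rangle$, so

$$\langle Z,\Pi_i\rangle/\nu_i=\psi^{(\nu_i-1)}(\lambda_i)/\chi^{(\nu_i)}(\lambda_i).$$

Descartes' rule is exact for polynomials with only real roots. Hence the signs of $\chi,\chi',\dots,\chi^{(m)}$ at $\lambda$ determine whether $\lambda=\lambda_i$, and determine $\nu_i$. The graph of $\varphi_i$ is therefore defined by one existential quantifier and $O(m+k)$ polynomials of degree $O(m)$ in $k+2$ variables. Apply (QE).

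(b) Restrict the summands $f_i$ to $\Omega$ and let $y^*$ minimize their sum. The sum rule gives subgradients $g_i$ of these restrictions at $y^*$ with $\sum g_i=0$. Take $\varphi_i(y)=f_i(y)-f_i(y^*)-g_i^t(y-y^*)$. □

We now show that the marginals of such functions follow power laws on most scales. The first step is a quantitative Newton polygon argument.

**Lemma 2.2** *Let $d\ge2$, let $\mathcal I\subset\{0,\dots,d\}^2$ be nonempty, and let $c_{ij}$, $(i,j)\in\mathcal I$, be real. There is a set $\Sigma$ of at most $(d+1)^6$ reals with the following property. Let $\ell\ge16d^3$ and let $J$ be an interval at distance at least $\ell$ from $\Sigma$. Suppose that $\varphi$ is continuous and nowhere zero on $J$, and that*

$$\sum_{(i,j)\in\mathcal I}a_{ij}\,(e^{x})^i\varphi(x)^j=0\ \text{ on }J,\qquad\text{where}\quad \big|\log|a_{ij}|-c_{ij}\big|\le\frac{\ell}{16d}.\tag{2.1}$$

*Then $\operatorname{osc}_J(\log|\varphi(x)|-wx)\le e^{-\ell/(8d^2)}$ for some fraction $w$ of height at most $d$.*

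**Proof.** Put $T_{ij}(x,v)=c_{ij}+ix+jv$. For every three noncollinear indices, put in $\Sigma$ the abscissa of the point where the three functions $T_{ij}$ agree. For every two indices with the same $j$, put in $\Sigma$ the abscissa where the two functions agree.

Fix $x\in J$ and let $v=\log|\varphi(x)|$. Call an index *large* if the modulus of its term in (2.1) exceeds $e^{-\ell/(4d)}$ times the largest modulus. The values $T_{ij}(x,v)$ at large indices differ by less than $\ell/(2d)$. If three large indices were noncollinear, Cramer's rule, with a nonzero integer determinant, would place $x$ at distance less than $\ell$ from $\Sigma$. Likewise, no two large indices have the same $j$.

Since the sum vanishes, at least two terms have modulus at least $(d+1)^{-2}$ times the largest. Their indices are large, and they stay large near $x$. So the large indices span a line which is locally constant in $x$, and hence constant on $J$. This line has the form $i+wj=\text{const}$, with $w$ of height at most $d$.

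Put $u=\varphi(x)e^{-wx}$ and $q(u)=\sum a_{ij}u^j$, the sum being over the indices on the line. Factor $q(u)=a\prod_s(u-\zeta_s)$; there are between $1$ and $d$ factors. The terms off the line are not large, so

$$|q(u)|\le(d+1)^2e^{-\ell/(4d)}\max|a_{ij}u^j|\le(d+1)^2e^{-\ell/(4d)}\,|a|\prod_s(|u|+|\zeta_s|),$$

with the maximum taken over the line. Hence some root satisfies $|u-\zeta_s|\le\eta(|u|+|\zeta_s|)$, where $\eta=3e^{-\ell/(4d^2)}\le1/2$. This root is nonzero, and $\big|\log|u|-\log|\zeta_s|\big|\le3\eta$.

Thus the continuous function $\log|u|$ takes its values in a union of $d$ intervals of length $6\eta$. Its oscillation is at most $6d\eta\le e^{-\ell/(8d^2)}$. □

Call a number *moderate* if it is at most $(ND)^{\mathrm{poly}(k)}$. By (QE), a bounded number of first-order constructions in $\mathrm{poly}(k)$ variables, each with a bounded number of quantifier blocks, preserves moderate complexity. If $K\ge 1$ and $P$ are moderate, there is a moderate $P'$ such that

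$$K\,(e^{-\ell/P})^{1/K}\le e^{-\ell/P'}\quad\text{for all }\ell\ge P'.$$

We use this a bounded number of times, saying only that we *enlarge $P$*.

The next lemma shows that one set of exceptional scales serves nearly all members of a family.

**Lemma 2.3** *Let $\varphi(z,\delta)$ be a semialgebraic function of moderate complexity on $\mathcal Q\times(0,\infty)$. There are a moderate $P$ and a set $\Sigma$ of at most $P$ reals with the following property. Let $\ell\ge P$ and let $J$ be an interval at distance at least $\ell$ from $\Sigma$. Then, for every $z$ outside a set of volume at most $e^{-\ell/P}$:*

*(a) either $\varphi(z,e^x)=0$ on $J$, or it has constant nonzero sign and $\operatorname{osc}_J(\log|\varphi(z,e^x)|-wx)\le e^{-\ell/P}$ for a fraction $w$ of height at most $P$;*

*(b) if $|\varphi|\le2$ everywhere, then $\operatorname{osc}_J\varphi(z,e^x)\le e^{-\ell/P}$.*

**Proof.** The graph of $\varphi$ lies in the zero set of a nonzero polynomial $\sum a_{ij}(z)\delta^iu^j$.

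Consider the pairs $(z,\delta)$ for which $\delta$ is a discontinuity of $\varphi(z,\cdot)$ or a boundary point of its zero set. They form a set of moderate complexity with finitely many points over each $z$. So they lie in the zero set of a nonzero polynomial $R(z,\delta)=\sum r_i(z)\delta^i$.

Let $d\ge2$ be a moderate bound on both degrees, and discard the coefficients that vanish identically. Let $c_{ij}=\log\max_{\mathcal Q}|a_{ij}|$ and $c_i=\log\max_{\mathcal Q}|r_i|$. Take $\Sigma$ from Lemma 2.2, and add the solutions of $c_i+ix=c_{i'}+i'x$ for $i\ne i'$.

Let $\ell\ge16d^3$. By (R), outside a set of volume at most $8k2^k(d+1)^2e^{-\ell/(16d^2)}$, every coefficient has modulus at least $e^{-\ell/(16d)}$ times its maximum. Fix such a $z$. For $x\in J$, the moduli of any two terms of $R(z,e^x)$ differ by a factor of at least $e^{\ell/2}>d$. Hence $R(z,e^x)\ne0$. So $\varphi(z,e^x)$ is continuous on $J$, and it vanishes either everywhere or nowhere on $J$. Lemma 2.2 now gives (a).

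For (b), apply (a) with $\ell/2$ in place of $\ell$ to the $\ell/2$-neighbourhood of $J$. If $w=0$, the oscillation of $\varphi$ is at most $2e^{-\ell/(2P)}$. If $w\ne0$, then $|w|\ge1/P$. Moving from $x\in J$ a distance $\ell/2$ in the direction of growth then shows that $|\varphi(z,e^x)|\le2e\cdot e^{-\ell/(2P)}$. In both cases, enlarge $P$. □

If $\varphi$ does not depend on $z$, there is of course no exceptional set.

**Definition 2.2** *Let $P\ge2$. A function $G:[0,6]\to[0,\infty)$ is* $P$-regular *if there is a set $\Sigma$ of at most $P$ reals with the following property. Whenever $0<\Lambda\le2$ and $\operatorname{dist}(\log\Lambda,\Sigma)\ge\ell\ge P$, either $G=0$ on $[\Lambda,3\Lambda]$ or*

$$G(s)=c\,s^\alpha(1+\xi(s)),\qquad|\xi(s)|\le e^{-\ell/P}\quad\text{on }[\Lambda,3\Lambda],\tag{2.2}$$

*for some $c>0$ and some $\alpha\in\{1\}\cup[1+1/P,P]$.*

The following lemma is the main step.

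**Lemma 2.4** *Let $\Omega\subset\mathbb R^k$ be a box with nonempty interior that contains $0$ and has first side $[0,6]$. Let $F$ be convex and Lipschitz on $\Omega$, with $F(0)=0$. Suppose that $F=\sum_{i=1}^N\varphi_i$, where the $\varphi_i$ are nonnegative and semialgebraic of moderate complexity. Then*

$$G(s)=\min\{F(y):y\in\Omega,\ y_1=s\}$$

*is $P$-regular for a moderate $P$.*

**Proof.** For $\delta>0$ let $K_\delta=\{y\in\Omega:F(y)\le\delta\}$, a convex body, and let $\rho(\delta)=\max\{y_1:y\in K_\delta\}$.

*Step 1: coordinates of low complexity.* Let $S_\delta$ be the closure of $\{y\in\Omega:\varphi_i(y)\le\delta\text{ for all }i\}$. Nonnegativity of the terms and convexity of $F$ give

$$K_\delta\subset S_\delta\subset K_{N\delta}\subset NK_\delta.\tag{2.3}$$

The set $\{(y,\delta):y\in S_\delta\}$ has moderate complexity. To see this, apply (QE) to each $\varphi_i$ separately, intersect, and then take the closure in $y$.

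Among the $k\times k$ matrices with columns in $S_\delta$ that maximize $|\det|$, let $B_\delta$ be the lexicographically first. It is nonsingular, and $\delta\mapsto B_\delta$ has moderate complexity. Put $K'_\delta=B_\delta^{-1}K_\delta$. Cramer's rule gives $K'_\delta\subset\mathcal Q$. By (2.3), $K'_\delta$ contains $0$ and the unit coordinate vectors divided by $N$. Hence

$$\operatorname{vol}K'_\delta\ge1/(k!\,N^k).\tag{2.4}$$

The first row of $B_\delta$ is nonnegative and nonzero. Write it as $\omega(\delta)\beta(\delta)^t$, where $\omega>0$, $\beta\ge0$ and $\sum\beta_j=1$. Then

$$\rho(\delta)=\omega(\delta)h(\delta),\qquad h(\delta)=\max_{z\in K'_\delta}\beta(\delta)^tz\in\Big[\frac1{kN},1\Big].\tag{2.5}$$

*Step 2: the factor $h$ is almost constant.* For $z\in\mathcal Q$ define

$$\psi_i(z,\delta)=\begin{cases}\min\{\varphi_i(B_\delta z)/\delta,\ 2\}&\text{if }B_\delta z\in\Omega,\\ 2&\text{otherwise,}\end{cases}\qquad\Psi=\sum_i\psi_i.$$

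Each $\psi_i$ has moderate complexity. For $0<t\le1$, we have $\Psi(z,\delta)\le t$ if and only if $B_\delta z\in K_{t\delta}$.

Apply Lemma 2.3(a) to $\omega$, and Lemma 2.3(b) to every $\beta_j$ and $\psi_i$. Let $P$ serve for all of them, and let $\Sigma$ be the union of the exceptional sets of scales. Let $J$ be an interval at distance at least $\ell$ from $\Sigma$. Put

$$\eta=(N+k)e^{-\ell/P},\qquad\theta=4kN\eta^{1/k}.$$

Once $\ell$ exceeds a moderate bound, we have $\eta,\theta\le1/2$ and $\sum_j\operatorname{osc}_J\beta_j(e^x)\le\eta$. We also have $\operatorname{osc}_J\Psi(z,e^x)\le\eta$ for all $z$ outside a set of volume at most $\eta$.

Take $\delta,\delta'$ with logarithms in $J$, and let $z^*\in K'_\delta$ attain $h(\delta)$. By (2.4), the set

$$(1-\eta)\big[(1-\theta)z^*+\theta K'_\delta\big]\subset(1-\eta)K'_\delta$$

has volume greater than $\eta$. So it contains a nonexceptional point $z$. Convexity and $F(0)=0$ give $\Psi(z,\delta)\le1-\eta$. Hence $\Psi(z,\delta')\le1$, which means $z\in K'_{\delta'}$.

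The functional $\beta(\delta)$ is nonnegative on $K'_\delta$, because $y_1\ge0$ on $\Omega$. Therefore

$$h(\delta')\ge\beta(\delta)^tz-\eta\ge(1-\eta)(1-\theta)h(\delta)-\eta\ge h(\delta)-\theta-2\eta.$$

By symmetry and (2.5), $\operatorname{osc}_J\log h(e^x)\le kN(\theta+2\eta)$. Combining this with the estimate for $\omega$ and enlarging $P$, we get

$$\operatorname{osc}_J\big(\log\rho(e^x)-wx\big)\le e^{-\ell/P}\quad\text{for }\ell\ge P.\tag{2.6}$$

Here $w$ has height at most a moderate number $P_0$.

*Step 3: inversion.* The function $G$ is continuous, convex and nonnegative, with $G(0)=0$. Let $s_0$ be its largest zero. On $(s_0,6]$ it is strictly increasing, and $\rho(G(s))=s$. The map $x\mapsto\log\rho(e^x)$ is nondecreasing and 1-Lipschitz, because $K_{t\delta}\subset tK_\delta$ for $t\ge1$.

Let $\Sigma'$ be the image of $\Sigma$ under this map, together with $\log s_0$ if $s_0>0$. Suppose that $J'=[\log\Lambda,\log3\Lambda]$ is at distance at least $\ell$ from $\Sigma'$. Then $G$ is either identically zero or positive on $[\Lambda,3\Lambda]$.

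In the second case, $\{\log G(e^x):x\in J'\}$ is an interval at distance at least $\ell$ from $\Sigma$. By (2.6),

$$\operatorname{osc}_{J'}\big(x-w\log G(e^x)\big)\le e^{-\ell/P}.$$

The right side is less than $1/P_0$ once $\ell$ exceeds a moderate bound. Across $J'$, the variable $x$ increases by $\log3>1$, and by convexity $\log G(e^x)$ increases by at least as much. This excludes both $w\le0$ and $w\ge1+1/P_0$.

Thus $\alpha=1/w$ lies in $\{1\}\cup[1+1/P_0,P_0]$, and $\operatorname{osc}_{J'}(\log G(e^x)-\alpha x)\le P_0e^{-\ell/P}$. Enlarging $P$ gives (2.2). □

We now describe the line search. Let $\theta_i=2^{-2^i}$, and let $r=\theta_\nu$ with $\nu\ge2$. Let $g$ be convex and 1-Lipschitz on $[-1,1]$. Extend it to $\mathbb R$ with slope $-1$ on the left and slope $1$ on the right. We observe values $\tilde g$ with $|\tilde g-g|\le r^{10}$. The search keeps a bracket $[a,b]$, initially $[-1,1]$.

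**Test at $x\in[-2,2]$.** Let $\Delta=\tilde g(x+r)-\tilde g(x-r)$.

- If $|\Delta|\le2r^2$, stop and return the point of $[-1,1]$ nearest to $x$.
- If $\Delta>2r^2$, replace $b$ by $\min(b,x+r)$.
- If $\Delta<-2r^2$, replace $a$ by $\max(a,x-r)$.

**Round.** Let $\Lambda=b-a$. If $\Lambda\le8r$, stop and return $a$. Otherwise put $p_+=b+\Lambda$ and $p_-=a-\Lambda$, and start a list with the points $a-r$, $b+r$ and $(a+b)/2$. For each $\theta\in\{\theta_2,\dots,\theta_\nu\}$ do the following, with $h=\theta^2\Lambda$.

1. For each sign, let $d_1,d_2,d_3$ be the forward differences of orders $1,2,3$ at $i=0$ of the sequence $\tilde g(p_\pm\pm ih)$, $i=0,\dots,3$. Put
$$t_\pm=p_\pm\mp\frac{h\,d_1d_2}{d_2^2-d_1d_3}.$$
2. On each side, draw the secant through the observations with $i=0,1$. Let $t_0$ be the abscissa where the two secants meet.
3. For each $t\in\{t_+,t_-,t_0\}$ that is defined, add the points $t\pm(\theta\Lambda+r)$ to the list.

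Then test every point of the list that lies in $[-2,2]$, and begin a new round.

**Lemma 2.5** *The search returns a point $t$ with $g(t)\le\min g+8r$. Suppose that, for some minimizer $t^*$, both functions $G_\pm(s)=g(t^*\pm s)-g(t^*)$ are $P$-regular. Then the search uses $O(P^3\nu^2)$ evaluations, arithmetic operations and comparisons.*

**Proof.** If a test stops, the secant of $g$ over $[x-r,x+r]$ has slope at most $3r/2$ in modulus. Convexity and the Lipschitz bound then give $g(x)\le\min g+6r$. Otherwise $g(x+r)-g(x-r)$ has the sign of $\Delta$ and modulus at least $r^2$. So the bracket always contains every minimizer. The midpoint test reduces its length to at most $5\Lambda/8$. This proves the first assertion.

Let $\Sigma$ consist of $\log2$ and the exceptional scales of $G_+$ and $G_-$. Consider a round that does not stop, and let $\ell=\operatorname{dist}(\log\Lambda,\Sigma)$. Then $\ell\le\log(1/r)$.

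Suppose that $\ell\ge c_1P^2$, where $c_1$ is a large absolute constant. Let $\theta$ be the smallest $\theta_i$ that is at least $e^{-\ell/(8P)}$. It is one of the values used in the round, and

$$e^{-\ell/P}\le\theta^8,\qquad\theta\le e^{-\ell/(16P)}.\tag{2.7}$$

In particular, $P^8\theta$ is as small as we please if $c_1$ is large. We claim that one of $t_+,t_-,t_0$ lies within $\theta\Lambda$ of $t^*$.

Consider the right side; the left is symmetric. Let $s=p_+-t^*\in[\Lambda,2\Lambda]$ and $u=h/s\in[\theta^2/2,\theta^2]$. The test at $b+r$ did not stop, so $G_+(s)\ge r^2$. Hence (2.2) holds, and $V=cs^\alpha\ge r^2/2$. The observation error is therefore at most $2\theta^8V$, and

$$\tilde g(p_++ih)=g(t^*)+V\big[(1+iu)^\alpha+O(\theta^8)\big],\qquad i=0,\dots,3.$$

By the mean value theorem for differences,

$$d_j=Vu^j\big[\alpha(\alpha-1)\cdots(\alpha-j+1)+O(P^4\theta^2)\big],\qquad j=1,2,3.$$

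Consequently

$$d_1d_2=V^2u^3\big[\alpha^2(\alpha-1)+O(P^7\theta^2)\big],\qquad d_2^2-d_1d_3=V^2u^4\big[\alpha^2(\alpha-1)+O(P^7\theta^2)\big].$$

If $\alpha>1$, then $\alpha^2(\alpha-1)\ge1/P$. Thus $t_+=p_+-s(1+O(P^8\theta^2))$, which is within $\theta\Lambda$ of $t^*$.

There remains the case where $\alpha=1$ on both sides, with constants $c_\pm>0$. For $|t-t^*|\le\theta\Lambda$, the two secants then have the values

$$g(t^*)\pm c_\pm\big(t-t^*+O(\theta^6\Lambda)\big).$$

Their difference has opposite signs at $t^*-\theta\Lambda$ and $t^*+\theta\Lambda$. So $t_0$ lies between these points, and the claim follows.

Let $t$ be the point given by the claim. Then $g$ is nondecreasing to the right of $t+\theta\Lambda$ and nonincreasing to the left of $t-\theta\Lambda$. So the two tests around $t$ leave a bracket of length at most $2\theta\Lambda+4r\le\max(4\theta\Lambda,8r)$. By (2.7), either the next round stops, or $\log\Lambda$ has dropped by at least $\ell/(32P)$.

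If $\ell<c_1P^2$, we use the midpoint test instead. In every round but the last two, $\log\Lambda$ therefore drops by at least $c_2(1+\ell)/P^2$, with $c_2>0$ absolute.

The values of $\log\Lambda$ with $2^i\le1+\ell<2^{i+1}$ lie in $2P+1$ intervals of length $2^{i+2}$. Each interval accounts for $O(P^2)$ such rounds. Only $O(\nu)$ values of $i$ occur, since $\ell\le2^\nu$. There are thus $O(P^3\nu)$ rounds, and each costs $O(\nu)$. □

Nesting the search gives the general theorem.

**Theorem 2.1** *There is a deterministic algorithm with the following property. Let $f$ be a convex function on $\mathcal Q$ that has type $(N,D)$ and is 1-Lipschitz in each variable. Given $\varepsilon$, and access to values of $f$ with error at most $\varepsilon^{40^k}$, the algorithm returns $y\in\mathcal Q$ with $f(y)\le\min f+\varepsilon$. It uses at most*

$$(ND)^{\mathrm{poly}(k)}\,(\log\log(1/\varepsilon))^{2k}$$

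*evaluations, arithmetic operations and comparisons. It does not need to know $N$ or $D$.*

**Proof.** Fix $y_1,\dots,y_{j-1}$, and let $g(t)$ be the minimum of $f$ over $y_{j+1},\dots,y_k$ with $y_j=t$. This function is convex and 1-Lipschitz. We first check that it satisfies the regularity hypothesis of Lemma 2.5.

Let $y^*$ minimize $f$ on the slice where $y_1,\dots,y_{j-1}$ are fixed, and let $F=f-f(y^*)$ on that slice. Extend $F$ to all real $y_j$ by

$$\min_{|t|\le1}\big\{F(t,y_{j+1},\dots,y_k)+|y_j-t|\big\}.$$

The extension is convex, and the minimum is attained at the point $t$ nearest to $y_j$. So the extension is a sum of $N+1$ nonnegative functions of moderate complexity. Its marginal is the extended $g$, less $f(y^*)$. Translate $y^*$ to the origin and apply Lemma 2.4 on $0\le\pm y_j\le6$. This shows that $G_\pm$ are $P$-regular, with one moderate $P$ for all slices.

Let $r_1$ be the largest $\theta_i$ with $9\theta_i\le\varepsilon$, and let $r_{j+1}=r_j^{16}$. Level $j$ runs the search in $y_j$ with tolerance $r_j$. It obtains values of $g$ by calling level $j+1$, or by evaluating $f$ if $j=k$. It makes one more call at the point returned.

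By downward induction, level $j$ produces a $9r_j$-optimal point of its slice, and the minimum value with error at most $10r_j$. The induction works because $10r_{j+1}\le r_j^{10}$. It starts because $r_1\ge\varepsilon^4$ gives $\varepsilon^{40^k}\le r_k^{10}$.

Level $j$ has $\nu=O(k+\log\log(1/\varepsilon))$. Multiplying the $k$ bounds from Lemma 2.5 proves the theorem. □

**Remark 2.1** *General Lipschitz convex functions require order $\log(1/\varepsilon)$ evaluations, even for $k=1$ [12]. A function of type $(N,D)$ can have algebraic degree exponential in $N$, so the polynomial dependence on $N$ does not follow by treating $f$ as a single semialgebraic function.*

We return to (IVP$_k$). Let $v^*$ be its optimal value, with $v^*=-\infty$ if it is infeasible. By an *explicit solution* we mean one use of Wolkowicz's formula in the form

$$\max\{\langle M,W\rangle:-I\preceq W\preceq I\}=\|M\|_1,\quad\text{attained at }W=\operatorname{sign}M.$$

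**Theorem 2.2** *Let (IVP$_k$) have real data with $L\preceq U$, scaled so that $\langle C,\cdot\rangle$ and each $\langle A_j,\cdot\rangle$ vary by at most $2$ on $[L,U]$. One can either certify infeasibility or find $Y\in[L,U]$ with*

$$\sum_j|\langle A_j,Y\rangle-b_j|\le\varepsilon,\qquad\langle C,Y\rangle\ge v^*-\varepsilon.$$

*This takes one matrix square root and at most $m^{\mathrm{poly}(k)}(\log\log(1/\varepsilon))^{2k}$ explicit solutions of order $2m$, arithmetic operations and comparisons.*

**Proof.** Let $H=(U-L)/2$. Whether or not $H$ is singular, $[L,U]$ consists of the matrices

$$Y=(U+L)/2+H^{1/2}ZH^{1/2},\qquad-I\preceq Z\preceq I.\tag{2.8}$$

After this substitution we may assume that $[L,U]=[-I,I]$ and that $\|C\|_1,\|A_j\|_1\le1$. If some $|b_j|>1$, that constraint alone proves infeasibility. So let all $|b_j|\le1$.

Put $R=3/\varepsilon$, $\mu=\varepsilon/(2m)$ and

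$$M(y)=C-\sum_jy_jA_j,\qquad\hat M(y)=\begin{bmatrix}M(y)&\mu I\\ \mu I&-M(y)\end{bmatrix},\qquad h(y)=\tfrac12\|\hat M(y)\|_1+b^ty.$$

Then $h=\operatorname{trace}(M^2+\mu^2I)^{1/2}+b^ty$. The upper left block of $\operatorname{sign}\hat M$ is $Z=M(M^2+\mu^2I)^{-1/2}$, which lies in $[-I,I]$. The partial derivatives of $h$ are

$$g_j=b_j-\langle A_j,Z\rangle,\qquad|g_j|\le2.$$

The function $\lambda\mapsto\lambda(\lambda^2+\mu^2)^{-1/2}$ is $1/\mu$-Lipschitz, and so is the associated matrix function in the Frobenius norm. Hence $g_j$ is $1/\mu$-Lipschitz in $y_j$.

By Lemma 2.1(a), Theorem 2.1 applies to $u\mapsto h(Ru)/(2R)$. Put $\sigma=\varepsilon\mu/(8kR^2)$ and $\gamma=\sigma\varepsilon/(4k)$. Within the stated cost, we find a point $y$ that minimizes $h$ on $R\mathcal Q$ up to error $\gamma$.

Let $e_j=R|g_j|+y_jg_j$. Moving $y_j$ a fraction $\sigma$ of the way to $-R\operatorname{sign}g_j$ lowers $h$ by at least $\sigma e_j-2\sigma^2R^2/\mu$. Therefore $e_j\le\gamma/\sigma+2\sigma R^2/\mu=\varepsilon/(2k)$.

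Also $\lambda^2(\lambda^2+\mu^2)^{-1/2}\ge|\lambda|-\mu$, so $\langle M,Z\rangle\ge\|M\|_1-\varepsilon/2$. Together these give

$$\langle C,Z\rangle-R\sum_j|g_j|=\langle M,Z\rangle+b^ty-\sum_je_j\ \ge\ \|M(y)\|_1+b^ty-\varepsilon.\tag{2.9}$$

By weak duality, $\|M(y)\|_1+b^ty\ge v^*$. So $Z$ has the required properties if $\sum|g_j|\le\varepsilon$. Otherwise (2.9) gives $\|M(y)\|_1+b^ty<-1$. Every feasible point has objective value at least $-1$, so $y$ certifies infeasibility. □

We now remove the spectral decompositions and obtain exact answers. The operations $+,-,\times,/$ and comparison of rational numbers each cost one unit.

**Theorem 2.3** *Let (IVP$_k$) have integer data of bit length at most $\tau$, where $\tau\ge2$. Let $v_0$ be a rational number of bit length at most $\tau$, and let $p\ge1$ be an integer. With at most*

$$m^{\mathrm{poly}(k)}\,(\log(\tau+p))^{2k+1}$$

*arithmetic operations and comparisons, one can decide whether the program is feasible. If it is, one can within the same bound*

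*(a) compute a rational $Y\in[L,U]$ within Frobenius distance $2^{-p}$ of an optimal solution, and*

*(b) decide which of $v^*<v_0$, $v^*=v_0$, $v^*>v_0$ holds.*

**Proof.** First test $L\preceq U$ by symmetric elimination. To obtain the scaling in Theorem 2.2, divide $C$, the $A_j$ and the $b_j$ by

$$1+(\operatorname{trace}H)\times(\text{sum of the moduli of the entries of }C,A_1,\dots,A_k).$$

*Step 1: rational evaluation.* We use a scaled Newton iteration; compare [7]. Suppose that the eigenvalues of $\hat M$ have moduli in $[1/\kappa,\kappa]$, where $\kappa=2^{2^i}$. Start from $W=\hat M$ and $\kappa'=\kappa$. Repeat

$$W\leftarrow\frac{W+W^{-1}}{2\sqrt{\kappa'}},\qquad\kappa'\leftarrow\sqrt{\kappa'}$$

until $\kappa'=2$. The square roots are integers already met in computing $\kappa$ by squaring. Each step preserves the signs of the eigenvalues and keeps their moduli in $[1/\kappa',\kappa']$.

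Now apply $W\leftarrow(W+W^{-1})/2$ another $i+1$ times. Each step squares $(|\lambda|-1)/(|\lambda|+1)$, whose modulus is initially at most $1/3$. Finally, invert $W$. The result has norm at most $1$ and lies within $1/\kappa$ of $\operatorname{sign}\hat M$. The cost is $O(m^3(i+1))$.

In Theorem 2.2, the eigenvalues of $\hat M$ have moduli between $\mu$ and $2+kR$. So some $i=O(k+\log\log(mk/\varepsilon))$ makes $\operatorname{trace}\hat MW$ accurate enough for Theorem 2.1. It also gives the final $Z\in[-I,I]$ with error at most $\varepsilon$.

The matrix $H^{1/2}$ need not be computed. In the original coordinates $M=H^{1/2}C(y)H^{1/2}$, where $C(y)=C-\sum y_jA_j$. Run the iteration with the rational matrix $M'=HC(y)$ in place of $M$. These two matrices have the same characteristic polynomial, and so do their doubled versions. Hence the same inverses exist and the same traces result. Since $M'H^{1/2}=H^{1/2}M$, the final upper left blocks satisfy $H^{1/2}ZH^{1/2}=Z'H$. This gives $Y$ in (2.8).

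Write $\operatorname{res}(Y)=\max_j|\langle A_j,Y\rangle-b_j|$ for the unscaled data. For $\gamma=2^{-2^q}$ with $q\ge\log\tau$, we have obtained a rational algorithm of cost $m^{\mathrm{poly}(k)}q^{2k+1}$. It either detects infeasibility from a single constraint or returns $Y\in[L,U]$. If the program is feasible, then

$$\operatorname{res}(Y)<\gamma,\qquad v^*-\langle C,Y\rangle<\gamma.\tag{2.10}$$

*Step 2: separation.* If the program is infeasible, let

$$\gamma_0=\min_{Y\in[L,U]}\operatorname{res}(Y).$$

If it is feasible, let $\gamma_1$ be the minimum of $\max\{\operatorname{res}(Y),v^*-\langle C,Y\rangle\}$ over those $Y\in[L,U]$ at distance at least $2^{-p}$ from the optimal set, provided there are such $Y$. By compactness, these numbers are positive. In the feasible case, also let $\gamma_2=|v^*-v_0|$.

Each of the three numbers is defined by a formula with a bounded number of quantifier blocks and $O(m^2)$ variables. The polynomials have bounded degree and integer coefficients of bit length $O(\tau+p)$. By (QE), each number is a root of a nonzero integer polynomial with coefficients of bit length $(\tau+p)2^{\mathrm{poly}(m)}$. By Cauchy's bound, each is either zero or at least

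$$\gamma=2^{-2^q},\qquad q=\lceil\log_2(\tau+p)\rceil+\mathrm{poly}(m).$$

*Step 3: decision.* Run Step 1 with this $\gamma$. By (2.10) and the bound on $\gamma_0$, the program is feasible exactly when a matrix with $\operatorname{res}(Y)<\gamma$ is returned. In that case, (2.10) and the bound on $\gamma_1$ give (a).

For (b), apply (a) again with a precision $p'$ so large that $|\langle C,Y\rangle-v^*|<\gamma/3$. One can take $\log p'=O(q)$, so the cost has the same form. Since $v^*-v_0$ is zero or has modulus at least $\gamma$, comparing $\langle C,Y\rangle-v_0$ with $\pm\gamma/2$ determines its sign. □

**Remark 2.2** *Let PosSLP be the problem of deciding whether an integer given by an arithmetic circuit is positive. By the simulation in [2], for fixed $k$ the decision problems of Theorem 2.3 lie in $\mathrm P^{\mathrm{PosSLP}}$. The cost depends only on $\log\tau$, so this remains true when the data are themselves given by arithmetic circuits. In that form the problems are polynomial-time Turing equivalent to PosSLP, since comparing two such integers is a special case.*

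## 3 CONCLUSION

Wolkowicz's formula, used repeatedly, settles interval semidefinite programs of every fixed corank. For real data, the number of uses is bounded in terms of $m$, $k$ and $\log\log(1/\varepsilon)$ alone. For integer data, this yields a finite exact decision procedure with polynomially many arithmetic operations.

Several familiar problems are covered. The minimax theorem gives

$$\inf_y\Big\|C-\sum_{j=1}^ky_jA_j\Big\|_1=\max\{\langle C,Z\rangle:-I\preceq Z\preceq I,\ \langle A_j,Z\rangle=0\ \text{for all } j\}.$$

So Theorem 2.3(b) applies to trace norm approximation with a fixed number of parameters. Block diagonal matrices with blocks $\begin{bmatrix}0&(y-a_i)^t\\ y-a_i&0\end{bmatrix}$ give the Fermat–Weber problem in fixed dimension. The interval $[0,I]$ with a trace constraint covers the minimization of a sum of largest eigenvalues [8], again with a fixed number of parameters. An inequality side constraint becomes an equation when a bounded slack is appended to the diagonal of $Y$.

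Theorem 2.3 does not give a polynomial bound on bit operations. Such a bound would also give one for the sum of square roots problem. Indeed, take no side constraints and

$$C=\bigoplus_i\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad U=-L=\bigoplus_i\begin{bmatrix}1&0\\0&a_i\end{bmatrix}.$$

Then $v^*=2\sum_i\sqrt{a_i}$. For distinct primes $a_i$, this number has degree $2^{m/2}$.

The method approximates an optimal matrix and does not produce it in closed form. Its exponents are large and grow with $k$, so it gives no polynomial bound for general semidefinite programs. We leave open whether the exponent can be made independent of $k$, at the price of a factor depending only on $k$, as it can for linear programs [11].
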